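# CONDITIONING OF NEWTON'S SYSTEM FOR LINEAR PROGRAMMING WITH RANDOMLY PERTURBED COSTS AND RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Preliminaries

Each step of a primal-dual interior-point method for linear programming (LP) solves a linear system, and the usual forms of this system deteriorate near the optimum. Evtushenko, Moretti and Zhadan [10, Section 4] proposed a remedy. They wrote Newton's system in terms of the constraint matrix $A$ and a null-space matrix $K$, rescaled its rows, and showed that it stays nonsingular at a nondegenerate optimal pair. Related systems appear in [11, 17].

Nonsingularity gives no numerical bound, since an optimal basis can be arbitrarily close to a singular one. The estimate in [17] grows like $1/\mu$ as the barrier parameter $\mu$ tends to zero. The uniform estimate in [18] needs a basis that changes during the computation, and it depends on the worst submatrices of $A$.

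We show that a small random change of the vectors $b$ and $c$ gives a bound that depends neither on $A$ nor on $\mu$. Let $A$ and $K$ have orthonormal rows, and add Gaussian errors with standard deviation $\sigma$ to $b$ and $c$. Fix $R\ge\sigma$. Each of the following statements holds, outside an event of probability $\delta$, whenever the perturbed problem has an optimal pair of norm at most $R$.

- At all points of the central path of norm at most $R$, including the optimal pair, the row-scaled system has condition number
$$O\left(\frac{nR}{\sigma\delta}\ln\frac{nR}{\sigma\delta}\right).$$
For constant $\delta$, this order is best possible up to the logarithm.
- The optimality conditions satisfy an error bound in the ball of radius $R$, with constant $O(\sqrt n R/(\sigma\delta))$. This holds for every closed convex cone in place of the orthant. Consequently, a projection method reaches residual $\varepsilon$ in $O(\sqrt nR/(\sigma\delta))\cdot\lceil\log_2(R/\varepsilon)\rceil$ iterations.
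- For a self-dual cone with barrier parameter $\nu$, in particular for semidefinite programming, the first statement holds with the bound $O(\nu\sqrt nR/(\sigma\delta))$.

The smoothed analyses of interior-point methods in [21, 9], and the probabilistic analyses of first-order methods in [3, 23], take the matrix itself to be random. This destroys its sparsity and structure. We keep the matrix fixed and pay for this with the parameter $R$. Perturbations that leave $A$ unchanged were used in [13, 4] to count simplex pivots. For general cones, nondegeneracy is known to be generic [2, 8], and error bounds are known with constants that depend on the instance [22]; see also [20]. We know of no earlier polynomial bounds on these constants for an arbitrary fixed matrix.

In Section 2 we identify Newton's matrix with the Jacobian of a monotone mapping. Section 3 contains two inequalities for monotone mappings of a Gaussian argument, and Section 4 derives the main estimates from them. Section 5 treats the lower bounds and self-dual cones. Section 6 applies the results to numerical methods.

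Let $A$ be an $m\times n$ matrix, $1\le m<n$. We consider the problems

$$\textbf{(P)}\qquad \min\{c^\top x:\ Ax=b,\ x\ge 0_n\},$$

$$\textbf{(D)}\qquad \max\{b^\top u:\ v=c-A^\top u\ge 0_n\}.$$

Superscripts denote components, $D(z)$ is the diagonal matrix with diagonal $z$, and $e_n$ is the vector of ones. Scalar operations act on vectors componentwise. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

The rows of $K$ form a basis of the null space of $A$, and $d=Kc$. We assume throughout that the square matrix $[A^\top\mid K^\top]$ is orthogonal. The *residual* of a pair $[x,v]$ is

$$r(x,v)=\left(\|Ax-b\|^2+\|Kv-d\|^2\right)^{1/2},$$

and its *size* is $\|x+v\|$. A nonnegative pair with zero residual is *feasible*. A feasible pair with $D(x)v=\mu e_n$ is *central* with parameter $\mu\ge0$. The central pairs with $\mu=0$ are the optimal pairs.

Newton's system of [10] has the matrix $[D(x)A^\top\mid D(v)K^\top]$. For a nonnegative pair with $x+v>0_n$, we put

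$$\Theta=D\left(\frac{x}{x+v}\right),\qquad \bar M=[\Theta A^\top\mid (I_n-\Theta)K^\top],\qquad \kappa(x,v)=\|\bar M^{-1}\|. \tag{1}$$

We shall see that $\|\bar M\|\le1$, so $\kappa$ bounds the condition number of $\bar M$. The third partition rule of [10] divides the $i$-th row by $\max[x^i,v^i]$ instead of $x^i+v^i$. This changes the condition number by a factor of at most two.

The data are random:

$$b=\bar b+\sigma\xi_b,\qquad c=\bar c+\sigma\xi_c. \tag{2}$$

Here $\bar b$, $\bar c$ are arbitrary, $\sigma>0$, and $\xi_b$, $\xi_c$ are independent standard Gaussian vectors. All statements concern the perturbed problem. Probabilities are not conditioned on its solvability.

The orthogonality assumption is a normalization. Other bases of the same two subspaces multiply $\bar M$ on the right by a fixed block-diagonal matrix, whose condition number then enters as a factor. If the original matrix satisfies $\|A\|\le1$, then orthonormalizing its rows only enlarges the covariance of $b$. The excess can be included in $\bar b$, because our estimates are uniform in $\bar b$.

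## 2. Newton's Matrix as a Jacobian

We introduce

$$\Gamma(x,v)=A^\top Ax-K^\top Kv,\qquad p=A^\top b-K^\top d.$$

Then $r(x,v)=\|\Gamma(x,v)-p\|$, and $p$ is a Gaussian vector with covariance $\sigma^2I_n$. For arbitrary $\Delta x$, $\Delta v$, put $\Delta z=\Delta x-\Delta v$ and $\Delta p=\Gamma(\Delta x,\Delta v)$. Since $A^\top A$ and $K^\top K$ are complementary orthogonal projectors,

$$\Delta p^\top\Delta z=\|\Delta p\|^2-\Delta x^\top\Delta v. \tag{3}$$

The nonnegative pairs with $D(x)v=\mu e_n$ are parametrized by $z=x-v$:

$$x_\mu(z)=\tfrac12\left(\sqrt{z^2+4\mu e_n}+z\right),\qquad v_\mu(z)=x_\mu(z)-z.$$

Define $F_\mu(z)=\Gamma(x_\mu(z),v_\mu(z))$. Central pairs correspond to solutions of

$$F_\mu(z)=p. \tag{4}$$

This is the smoothing of Chen, Harker, Kanzow and Smale; see [7] and, for a recent use of its monotonicity, [12]. The components of $x_\mu$ are nondecreasing and those of $v_\mu$ are nonincreasing. Hence (3) gives

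$$(F_\mu(z)-F_\mu(z'))^\top(z-z')\ge\|F_\mu(z)-F_\mu(z')\|^2. \tag{5}$$

Thus $F_\mu$ is continuous and monotone, and the solution set of (4) is convex.

Let $S=I_n-2A^\top A$ and $Z=2\Theta-I_n$. The matrix $S$ is symmetric and orthogonal. For $\Delta x=\Theta\Delta z$ and $\Delta v=\Delta x-\Delta z$, we obtain

$$\Gamma(\Delta x,\Delta v)=[A^\top\mid K^\top]\bar M^\top\Delta z=\tfrac12(I_n-SZ)\Delta z. \tag{6}$$

The Jacobian of $x_\mu$ is $\Theta$. Therefore $F_\mu'=\frac12(I_n-SZ)$, which is $\bar M^\top$ up to an orthogonal factor. In particular,

$$\|\bar M\|\le1,\qquad \kappa=\|(F_\mu')^{-1}\|=2\|(S-Z)^{-1}\|. \tag{7}$$

For $\mu>0$ we have $\|Z\|<1$, so $F_\mu$ is strongly monotone on every ball.

**Lemma 1.** *Let $[x,v]$ and $[x',v']$ be positive pairs, and let $h\ne0_n$ satisfy $Ah=0_m$. Then*

$$\kappa(x',v')\le\kappa(x,v)\exp\left\|\ln\frac{x'}{v'}-\ln\frac xv\right\|_\infty, \tag{8}$$

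$$\kappa(x,v)\ge\frac{\|h\|^2}{h^\top D(v/x)h}. \tag{9}$$

**Proof.** With $\omega=\ln(x/v)$ we have $Z=D(\tanh(\omega/2))$. Let $\omega$ move along a segment. By Rellich's theorem, the eigenvalues $\lambda$ and unit eigenvectors $\psi$ of $S-Z$ can be chosen analytic. Then

$$\dot\lambda=-\tfrac12\psi^\top(I_n-Z^2)D(\dot\omega)\psi.$$

Moreover,

$$\psi^\top(I_n-Z^2)\psi=\|S\psi\|^2-\|Z\psi\|^2=\lambda\,\psi^\top(S+Z)\psi\le2|\lambda|.$$

Hence $|\dot\lambda|\le|\lambda|\,\|\dot\omega\|_\infty$, and (8) follows from (7).

It suffices to prove (9) for a vector $h$ that maximizes the right-hand side. Then $K^\top KD(v/x)h=\lambda h$, where $1/\lambda$ is the maximum. Take $\Delta z=h+D(v/x)h$ in (6). We obtain $\Delta x=h$, $\Gamma(\Delta x,\Delta v)=\lambda h$ and $\|\Delta z\|\ge\|h\|$. Thus $\kappa\ge1/\lambda$. $\square$

Consider a smooth curve of positive feasible pairs with products $w=D(x)v$. The vectors $\sqrt w\,\dot x/x$ and $\sqrt w\,\dot v/v$ are orthogonal, and their sum is $\dot w/\sqrt w$. Consequently,

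$$\max\left[\left\|\frac{\dot x}{x}\right\|,\ \left\|\frac{\dot v}{v}\right\|,\ \left\|\frac{\dot x}{x}-\frac{\dot v}{v}\right\|\right]\le\frac{\|\dot w\|}{\min_i w^i}. \tag{10}$$

On the central path, parametrized by $\ln\mu$, the right-hand side equals $\sqrt n$.

The next lemma uses the standard isolation argument; compare [5].

**Lemma 2.** *With probability one, the equation $F_0(z)=p$ has at most one solution $z_*$, this solution has no zero components, and $F_0'(z_*)$ is nonsingular. Moreover, for $\eta>0$,*

$$\Pr\left\{z_*\text{ exists and }\min_i|z_*^i|<\eta\right\}\le n\eta/\sigma. \tag{11}$$

**Proof.** The mapping $F_0$ is linear on each orthant. The images of the coordinate hyperplanes, and of the orthants on which $F_0$ is singular, have measure zero. Exclude these values of $p$. Every solution is then isolated, and by convexity it is unique.

We may write $b=Aq$, where $q$ is Gaussian with covariance $\sigma^2I_n$ and independent of $c$. Fix $c$ and all components of $q$ except $q^i$. If an optimal pair has $x_*^i>0$, then increasing $q^i$ and $x_*^i$ by the same amount preserves optimality. By uniqueness, the nonexcluded values of $q^i$ for which $0<x_*^i<\eta$ form a set of diameter at most $\eta$. Its probability is at most $\eta/(\sigma\sqrt{2\pi})$. The same argument applies to $c^i$ and $v_*^i$. Summing the $2n$ estimates gives (11). $\square$

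## 3. Monotone Mappings of a Gaussian Argument

Monotone mappings are differentiable almost everywhere [16]. They have locally bounded variation, and the minors of their Jacobians are locally integrable [1]. We need quantitative forms of these facts with the correct dependence on the dimension.

In this section $n\ge2$, and $U:\mathbb R^n\to\mathbb R^n$ is a monotone Lipschitz mapping with $\|U\|\le R$ everywhere. We denote its Jacobian by $J$. The vector $p$ is Gaussian with arbitrary mean and covariance $\sigma^2I_n$. The Lipschitz constant does not enter the estimates.

**Lemma 3.** *The following inequalities hold:*

$$\mathsf E\operatorname{tr}J(p)\le\sqrt n\,R/\sigma,\qquad \mathsf E\|J(p)\|_F\le3\sqrt n\,R/\sigma. \tag{12}$$

**Proof.** After a change of variables, $p$ is standard Gaussian. Mollification preserves monotonicity and the bound $R$. By Fatou's lemma, we may therefore assume that $U$ is smooth with bounded derivatives. We use Gaussian integration by parts:

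$$\mathsf E[\varphi\operatorname{div}W]=\mathsf E[\varphi\,p^\top W-W^\top\nabla\varphi]. \tag{13}$$

Put $\tau=\operatorname{tr}J$. With $\varphi=1$ and $W=U$, we obtain $\mathsf E\tau=\mathsf E\,p^\top U\le R\sqrt n$.

Let $J_s$ and $J_a$ be the symmetric and skew-symmetric parts of $J$. The matrix $J_s$ is positive semidefinite, so $\|J_s\|_F\le\tau$. Therefore

$$\operatorname{div}(\tau U-JU)=\tau^2-\operatorname{tr}J^2=\tau^2-\|J_s\|_F^2+\|J_a\|_F^2\ge\|J_a\|_F^2.$$

By (13),

$$\mathsf E\|J_a\|_F^2\le\mathsf E[\tau\,p^\top U-p^\top JU].$$

Next apply (13) to $W=U$, first with $\varphi=p^\top U$ and then with $\varphi=\|p\|$:

$$\mathsf E[\tau\,p^\top U]=\mathsf E[(p^\top U)^2-p^\top JU-\|U\|^2],$$

$$\mathsf E[\tau\|p\|]=\mathsf E[(\|p\|-\|p\|^{-1})\,p^\top U]\le(n+1)R.$$

Eliminating $\mathsf E\,p^\top JU$ and using $\tau\ge0$, we find

$$\mathsf E\|J_a\|_F^2\le\mathsf E[2\tau\,p^\top U-(p^\top U)^2+\|U\|^2]\le(2n+3)R^2\le4nR^2.$$

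Since $\|J\|_F\le\tau+\|J_a\|_F$, the second inequality in (12) follows. $\square$

A bound of the same order controls all difference quotients at $p$ simultaneously. Define

$$\Lambda(p)=\sup_{h\ne0_n}\frac{\|U(p+h)-U(p)\|}{\|h\|}.$$

**Lemma 4.** *For every $t>0$,*

$$\Pr\{\Lambda(p)>t\}\le2^{10}\,\frac{\sqrt n\,R}{\sigma t}. \tag{14}$$

**Proof.** Again let $p$ be standard Gaussian, with density $\rho$. Mollifications of $U$ converge uniformly, so the inequality $\Lambda(p)>t$ persists for all sufficiently fine ones. By Fatou's lemma we may assume that $U$ is smooth. We may also assume that $t\ge2^{10}\sqrt nR$.

Let $\xi$ be a standard Gaussian vector independent of $p$. Put

$$s_0=\frac1{2\sqrt n},\qquad k(p,\xi)=\xi^\top J(p)\xi+\|J(p)\xi\|\ge0.$$

Let $k^*(p,\xi)$ be the supremum of the mean values of $s\mapsto k(p+s\xi,\xi)$ over open intervals that contain zero and have length at most $s_0$.

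Fix $\xi$ and $a>0$, and consider a line parallel to $\xi$. On this line, any compact subset of $\{k^*>a\}$ is covered, with multiplicity at most two, by finitely many intervals of length at most $s_0$ on which the mean of $k$ exceeds $a$. If $p$ is any point of such an interval, then the density on the whole interval is at most $\rho(p)\exp(s_0|p^\top\xi|)$. Summing over the intervals and integrating over the lines gives

$$\Pr{}_p\{k^*>a\}\le\frac2a\,\mathsf E_p\left[k(p,\xi)\exp(s_0|p^\top\xi|)\right]. \tag{15}$$

We now average over $\xi$. We have

$$(\mathsf E_\xi k^2)^{1/2}\le\sqrt3\operatorname{tr}J+\|J\|_F,\qquad \mathsf E_\xi\exp(2s_0|p^\top\xi|)\le2\exp\frac{\|p\|^2}{2n}.$$

The function $\rho(p)\exp(\|p\|^2/(4n))$ is an isotropic Gaussian density with variance greater than one, multiplied by $(1-1/(2n))^{-n/2}\le\sqrt2$. The Cauchy–Schwarz inequality and Lemma 3, applied with this density, turn (15) into

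$$\Pr\{k^*>a\}\le4(\sqrt3+3)\sqrt nR/a\le19\sqrt nR/a.$$

By Markov's inequality, $\Pr_\xi\{k^*>a\}\le0.3$ for all $p$ outside a set of probability $64\sqrt nR/a$.

Fix such a point $p$. Let $h\ne0_n$, $s=4\|h\|<s_0$, and $\Delta=U(p+h)-U(p)$. The event $\xi^\top\Delta\ge\|\Delta\|/2$ has probability greater than $0.3$. Hence some $\xi$ satisfies both this inequality and $k^*(p,\xi)\le a$. Monotonicity at the points $p+s\xi$ and $p+h$ yields

$$\|\Delta\|\,\|h\|\le\Delta^\top(s\xi-h)\le(U(p+s\xi)-U(p))^\top(s\xi-h)\le s\int_0^sk(p+s'\xi,\xi)\,ds'\le s^2a.$$

Thus $\|\Delta\|\le16a\|h\|$. If $4\|h\|\ge s_0$, then $\|\Delta\|\le2R\le16\sqrt nR\|h\|\le t\|h\|$. Taking $a=t/16$ proves (14). $\square$

We shall apply these lemmas to truncated inverses. Let $F$ be continuous and strongly monotone on the ball $\Omega_R=\{z:\|z\|\le R\}$. For each $p$, there is a unique $U(p)\in\Omega_R$ such that

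$$(F(U(p))-p)^\top(z-U(p))\ge0\quad\text{for all }z\in\Omega_R. \tag{16}$$

Adding the inequalities (16) for two values of $p$ shows that $U$ is monotone and Lipschitz. Clearly, $U(F(z))=z$ for $z\in\Omega_R$.

## 4. Estimates on the Central Path

We begin with a single value of the parameter. Let $\kappa_R(\mu)$ equal $\kappa(x,v)$ if the central pair with parameter $\mu$ exists and has size at most $R$. Otherwise put $\kappa_R(\mu)=0$.

**Theorem 1.** *In the model (2), for every $\mu\ge0$ and $R>0$,*

$$\mathsf E\,\kappa_R(\mu)\le3\sqrt n\,R/\sigma. \tag{17}$$

**Proof.** Let $\mu>0$ and $R'>R$. Define $U$ by (16) for $F_\mu$ and the ball $\Omega_{R'}$. If the central pair has size at most $R$, then $\|x-v\|<R'$. Hence $U$ coincides with $F_\mu^{-1}$ near $p$, and $\kappa=\|J(p)\|$ by (7). Apply Lemma 3 and let $R'\to R$.

Let $\mu=0$. By Lemma 2 and the implicit function theorem, an optimal pair is almost surely the limit of the central pairs as $\mu\to0$, and the values of $\kappa$ converge as well. Thus $\kappa_R(0)\le\liminf_{j\to\infty}\kappa_{R'}(1/j)$. Fatou's lemma completes the proof. $\square$

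At a nondegenerate optimal pair, $\bar M$ is block diagonal up to the order of its rows, and one block is the transposed optimal basis $B$. So (17) also bounds $\|B^{-1}\|$, however ill-conditioned the other bases of $A$ may be.

We state the next result for an arbitrary closed convex cone $\mathcal C\subset\mathbb R^n$ with dual cone $\mathcal C^*$. The sign constraints become $x\in\mathcal C$, $v\in\mathcal C^*$. An optimal pair now means such a pair with $r(x,v)=0$ and $x^\top v=0$. Let $x_0(z)$ be the projection of $z$ onto $\mathcal C$, and define $v_0$ and $F_0$ as before. By Moreau's decomposition, $[x_0(z),v_0(z)]$ runs through all orthogonal pairs in $\mathcal C\times\mathcal C^*$. Hence (4) and (5) remain valid for $\mu=0$.

**Theorem 2.** *Let $\mathcal C$ be a closed convex cone, $R>0$, $0<\delta<1$, and*

$$t=2^{11}\,\frac{\sqrt n\,R}{\sigma\delta}. \tag{18}$$

*In the model (2), the following holds with probability at least $1-\delta$. If there is an optimal pair of size at most $R$, then it is unique, and $z_*=x_*-v_*$ satisfies*

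$$\|z-z_*\|\le t\,\|F_0(z)-p\|\quad\text{for all }z\in\Omega_{2R}. \tag{19}$$

*Moreover, for all $x\in\mathcal C$, $v\in\mathcal C^*$ with $\|x-v\|\le R$,*

$$\|x-v-z_*\|\le t\,r(x,v)+2\sqrt{t\,x^\top v}. \tag{20}$$

**Proof.** Define $U_j$ by (16) for the mapping $F_0(z)+z/j$ and the ball $\Omega_{2R}$. By Lemma 4, the corresponding quantity $\Lambda_j(p)$ is at most $t$ with probability at least $1-\delta$. Hence, with probability at least $1-\delta$, this happens for infinitely many $j$. For these $j$ and all $z\in\Omega_{2R}$,

$$\|z-U_j(p)\|\le t\,\|F_0(z)+z/j-p\|.$$

The choice $z=z_*$ shows that $U_j(p)\to z_*$ along this subsequence. Passing to the limit gives (19). Uniqueness follows from (19) and the convexity of the solution set.

To prove (20), we argue as in the Brøndsted–Rockafellar theorem [6]. Put $z=x-v$ and $G=x^\top v$. If $tG\ge R^2$, the inequality is trivial. Otherwise let $z'$ solve the strongly monotone equation

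$$F_0(z')+(z'-z)/t=\Gamma(x,v).$$

Put $\Delta x=x_0(z')-x$ and $\Delta v=v_0(z')-v$. Then $\Delta x^\top\Delta v\le G$ and $\Delta p=-\Delta z/t$. By (3), $\|z'-z\|^2\le tG$, so $z'\in\Omega_{2R}$. Now (19) gives

$$\|z'-z_*\|\le t\,r(x,v)+\|z'-z\|,$$

and (20) follows from the triangle inequality. $\square$

We return to linear programming and estimate $\kappa$ for all $\mu$ at once.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $R\ge\sigma$ and $0<\delta<1$. In the model (2), with probability at least $1-\delta$, either* **(P)**, **(D)** *have no optimal pair of size at most $R$, or*

$$\sup_{\mu\ge0}\kappa_R(\mu)\le C\,\frac{nR}{\sigma\delta}\ln\frac{nR}{\sigma\delta}. \tag{21}$$

**Proof.** Put

$$t=3\cdot2^{11}\frac{\sqrt nR}{\sigma\delta},\qquad \eta=\frac{\sigma\delta}{3n},\qquad \mu_0=\frac{\eta^2}{16tn},\qquad N=\left\lceil\sqrt n\log_2\frac{R^2}{\mu_0}\right\rceil.$$

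Let $\mu_j=2^{j/\sqrt n}\mu_0$ for $0\le j\le N$. Each of the following statements fails with probability at most $\delta/3$:

1. The conclusion of Theorem 2 holds with this $t$.
2. If $z_*$ exists, then $\min_i|z_*^i|\ge\eta$.
3. For all $j$, $\kappa_{2R}(\mu_j)\le18(N+1)\sqrt nR/(\sigma\delta)$.

The second estimate follows from Lemma 2, and the third from Theorem 1 and Markov's inequality. Suppose that all three statements hold and that the optimal pair has size at most $R$.

The mapping $F_0$ is linear near $z_*$, so (19) gives $\kappa_R(0)\le t$. Consider a central pair of size at most $R$ with $0<\mu\le\mu_0$. By (20), $\|z-z_*\|\le2\sqrt{tn\mu}\le\eta/2$. Hence $z^i$ has the sign of $z_*^i$, and $|z^i|\ge\eta/2$. Therefore

$$\|\Theta-\Theta_*\|=\max_i\frac{\min[x^i,v^i]}{x^i+v^i}\le\max_i\frac{\mu}{(z^i)^2}\le\frac1{4tn}.$$

By (6), $\|\bar M-\bar M_*\|=\|\Theta-\Theta_*\|$. It follows that $\kappa\le2t$.

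Now consider a central pair of size at most $R$ with $\mu>\mu_0$. Since $4n\mu\le R^2$, some $j$ satisfies $|\log_2(\mu/\mu_j)|\le1/\sqrt n$. By (10), the components of $x$, $v$ and $x/v$ change by a factor of at most two between $\mu$ and $\mu_j$. Lemma 1 gives $\kappa_R(\mu)\le2\kappa_{2R}(\mu_j)$. Finally, $N+1=O(\sqrt n\ln(nR/(\sigma\delta)))$, which proves (21). $\square$

The estimate extends to the usual neighborhoods of the central pairs covered by (21). Let $[x,v]$ be feasible, and let $[x_c,v_c]$ be the central pair with parameter $\mu>0$.

If $\|D(x)v-\mu e_n\|\le\mu/2$, we apply (10) along the segment joining the two product vectors. Lemma 1 then gives $\kappa(x,v)\le3\kappa(x_c,v_c)$.

If $x^\top v=n\mu$ and $D(x)v\ge\gamma\mu e_n$ with $\gamma>0$, then $(x-x_c)^\top(v-v_c)=0$ implies

$$\sum_i\left(x^i/x_c^i+v^i/v_c^i\right)=2n.$$

In this case Lemma 1 gives $\kappa(x,v)\le4n^2\gamma^{-1}\kappa(x_c,v_c)$. The feasible continuous trajectories of [10] with equal primal and dual rates preserve $\gamma$, so they stay in such a neighborhood.

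## 5. Special Cases

$\boxed{\mathbf 1.}$ The bound (21) exceeds (17) by a factor $\sqrt n$, apart from the logarithm. We show that this factor is necessary.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $k$ be sufficiently large, $n=3k$ and $R=3\sqrt k$. For every sufficiently small $\sigma$, depending on $k$, there exist $A$, $\bar b$, $\bar c$ for which the following holds with probability at least $1/2$. The optimal pair has size at most $R$, and at some central pair of size at most $R$ the condition number of $\bar M$ is at least $c_0nR/\sigma$.*

**Proof.** Put $a=120$ and $w(s)=a\sqrt k-e_k^\top s$ for $s\in\mathbb R^k$. Define $\bar x$ and $T$ by

$$\bar x+Ts=\begin{bmatrix}e_k+s\\ e_k-s\\ \sqrt\sigma\,w(s)e_k\end{bmatrix}.$$

Choose $A$ whose null space is the range of $T$, and put $\bar b=A\bar x$, $\bar c=0_n$. We write $b=Aq$, $q=\bar x+\sigma\xi$ and $c=\sigma\zeta$, where $\xi$, $\zeta$ are independent standard Gaussian vectors.

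The numbers $\gamma^i=\zeta^i-\zeta^{k+i}$, $1\le i\le k$, are independent Gaussian variables with variance two. For large $k$, each of the following events has probability at least $0.9$:

$$\gamma^j\in[-10/k,\,0)\quad\text{for some }j,$$

$$\left|\sum_i\operatorname{sign}\gamma^i\right|+2\,\#\{i:|\gamma^i|\le k^{-1/2}\}\le a\sqrt k/4. \tag{22}$$

For (22) we use Markov's inequality, since the left-hand side has expectation at most $3\sqrt k$. Fix $\xi$, $\zeta$ for which both events occur, and let $\sigma\to0$.

For fixed $\beta>0$, the primal central point $x=q+Ts$ with $\mu=\sigma\beta$ minimizes $\zeta^\top Ts-\beta\sum_i\ln x^i$. Up to an additive constant, this function converges locally uniformly to the strictly convex function

$$\gamma^\top s-\beta\sum_i\ln(1-(s^i)^2)-\beta k\ln w(s).$$

Hence the minimizers converge. The limit is characterized by

$$s^i=-\psi\left(\frac{\gamma^i+\lambda}{\beta}\right),\qquad \lambda w(s)=\beta k,\qquad \lambda>0, \tag{23}$$

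where $\psi(\tau)=\tau/(1+\sqrt{1+\tau^2})$. Note that $|\psi(\tau)-\operatorname{sign}\tau|\le1/|\tau|$.

Take $\lambda=-\gamma^j$. For $0<\beta\le2a\lambda/\sqrt k$, define $s$ by the first formula in (23). Then $s^j=0$ and $\beta\le20ak^{-3/2}$. If $|\gamma^i|>k^{-1/2}$, then $|s^i+\operatorname{sign}\gamma^i|\le2\beta\sqrt k$. These errors sum to at most $40a$. For large $k$, (22) therefore gives

$$a\sqrt k/2\le w(s)\le3a\sqrt k/2.$$

By continuity, the second equation in (23) holds for some $\beta$ in the stated interval. We fix this value.

Let $h$ be the $j$-th column of $T$. Then $\|h\|^2\ge2$, and

$$\mu^{-1}h^\top D(v/x)h=\sum_i(h^i/x^i)^2\longrightarrow2+k/w^2<3.$$

For small $\sigma$, (9) yields

$$\kappa\ge\frac1{2\mu}\ge\frac{k^{3/2}}{40a\sigma}=\frac{nR}{360a\sigma}.$$

Every feasible $x$ has norm at most $2\sqrt k+o(1)$. At the chosen central pair, $v=\mu/x\to0_n$. At the optimal pair, $q^\top v_*=c^\top(q-x_*)=O(\sigma)$, so $v_*\to0_n$ as well. Thus both sizes are eventually at most $R$.

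The row space of $A$ contains a nonzero vector supported on the components $1$ and $k+1$, where the entries of $\Theta$ tend to one. Hence $\|\bar M\|\to1$. The required inequalities thus hold for all small $\sigma$ on an event of probability at least $0.8$. Fatou's lemma completes the proof. $\square$

$\boxed{\mathbf 2.}$ Omit the third block in this example, so that $n=2k$ and the feasible set is a box. With probability bounded away from zero, $|\gamma^j|\le1/k$ for some $j$.

At $\mu=\sigma/k$, the limiting central point has $|s^j|\le1/2$, and (9) shows that $\kappa$ is at least of order $k/\sigma$. Next, interchange $x_*^j$ and $x_*^{k+j}$. This gives a feasible pair at distance $2\sqrt2+o(1)$ from the optimum, with gap $O(\sigma/k)$. So (20) also requires $t$ to be at least of order $k/\sigma$. Hence the order $\sqrt nR/\sigma$ in Theorems 1 and 2 cannot be improved.

$\boxed{\mathbf 3.}$ Let $\mathcal C=\mathcal C^*$, and let $f$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal C$. For semidefinite matrices of order $l$, we have $n=l(l+1)/2$ and $\nu=l$. A feasible pair is central with parameter $\mu>0$ if $v=-\mu\nabla f(x)$. Put

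$$H=\mu\nabla^2f(x),\qquad \Theta=(I_n+H)^{-1},$$

and define $\bar M$ and $\kappa$ as in (1). For the orthant this is the previous definition. Formula (6) and the bound $\|\bar M\|\le1$ remain valid.

We use the following standard facts [19]. First, $x^\top v=\nu\mu$ and $Hx=v$. Second, the Dikin ellipsoids of $f$ and of its conjugate barrier lie in the cone. That is, $h^\top Hh\le\mu$ implies $x\pm h\in\mathcal C$ and $v\pm Hh\in\mathcal C$.

**Theorem 5.** *Let $\mathcal C$ and $f$ be as above, $R>0$ and $0<\delta<1$. In the model (2), the following holds with probability at least $1-\delta$. If there is an optimal pair of size at most $R$, then all central pairs with $\mu>0$ and size at most $R$ satisfy*

$$\kappa\le2^{16}\,\frac{\nu\sqrt n\,R}{\sigma\delta}.$$

**Proof.** Apply Theorem 2 with $3R$ in place of $R$, so that $t=3\cdot2^{11}\sqrt nR/(\sigma\delta)$. For $\Delta z\ne0_n$, put

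$$\Delta x=\Theta\Delta z,\qquad \Delta v=-H\Delta x,\qquad \Delta p=\Gamma(\Delta x,\Delta v).$$

By (3), $0<\Delta x^\top H\Delta x\le\|\Delta p\|\,\|\Delta z\|$. Normalize $\Delta z$ so that the right-hand side equals $\mu$.

Both pairs $[x\pm\Delta x,\,v\pm\Delta v]$ then lie in $\mathcal C\times\mathcal C$ and have residual $\|\Delta p\|$. Their gaps are at most $\nu\mu$, because $v^\top\Delta x+x^\top\Delta v=0$ and $\Delta x^\top\Delta v\le0$.

Self-duality gives $(x+\Delta x)^\top(x-\Delta x)\ge0$, that is, $\|\Delta x\|\le\|x\|$. Similarly, $\|\Delta v\|\le\|v\|$. Hence $\|x-v\pm\Delta z\|\le3R$, and (20) applies to both pairs. We obtain

$$\|\Delta z\|\le t\|\Delta p\|+2\sqrt{t\nu\,\|\Delta p\|\,\|\Delta z\|}.$$

It follows that $\|\Delta z\|\le(4\nu+2)t\|\Delta p\|$. By (6), $\kappa\le6\nu t$, as required. $\square$

## 6. Convergence Properties

The third partition rule of [10] declares the index $i$ basic when $x^i>v^i$. We can now say when this rule becomes exact.

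**Theorem 6.** *Let $R\ge\sigma$ and $0<\delta<1$. For* **(P)**, **(D)** *in the model (2), the following holds with probability at least $1-\delta$. If there is an optimal pair of size at most $R$, then $\{i:x^i>v^i\}$ is the optimal basis for every feasible pair with*

$$x^\top v<\frac{(\sigma\delta)^3}{2^{17}n^{5/2}R}. \tag{24}$$

**Proof.** Apply Theorem 2 with $2R$ and $\delta/2$, and Lemma 2 with $\eta=\sigma\delta/(2n)$. Then (24) means that $2\sqrt{t\,x^\top v}<\eta$.

On the segment from the optimal pair to $[x,v]$, the gap increases linearly. While $\|z-z_*\|\le R$ on this segment, (20) gives $\|z-z_*\|<\eta<R$. By continuity, the latter inequality holds on the whole segment. Thus $x-v$ and $z_*$ have the same signs. $\square$

Hence, under these assumptions, any feasible method identifies the exact optimal basis after a number of halvings of the gap that is logarithmic in $n$, $R$, $1/\sigma$, $1/\delta$ and the initial gap. This is a termination theorem of the type proved in [21], without perturbing the matrix.

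The error bound (19) also lets us reach high accuracy without solving Newton's system. For any closed convex cone, with $x=x_0(z)$ and $v=x-z$,

$$F_0(z)-p=A^\top\left(A(x+v-c)-b\right)+c-v.$$

This requires one projection onto the cone and one multiplication by each of $A$ and $A^\top$. We use the known restarted Halpern iteration; see, for example, [15].

DATA: A tolerance $\varepsilon>0$. Set $z=\bar z=0_n$ and $j=0$.

Repeat the following steps.

Step 1. If $\|F_0(z)-p\|\le\varepsilon$, return $[x_0(z),v_0(z)]$.

Step 2. If $\|F_0(z)-p\|\le\frac12\|F_0(\bar z)-p\|$, set $\bar z=z$ and $j=0$.

Step 3. Replace $z$ by

$$\frac1{j+2}\,\bar z+\frac{j+1}{j+2}\left[z-2(F_0(z)-p)\right],$$

and increase $j$ by one.

The method needs no knowledge of $R$, $\sigma$ or $\delta$.

**Theorem 7.** *Let $\mathcal C$ be any closed convex cone, and let $t$ be given by (18). In the model (2), the following holds with probability at least $1-\delta$. If there is an optimal pair of size at most $R$, then for every $0<\varepsilon<R$ the method stops after at most*

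$$k_*=2t\left\lceil\log_2\frac R\varepsilon\right\rceil$$

*executions of Step 3. It returns a pair in $\mathcal C\times\mathcal C^*$ with $x^\top v=0$, $r(x,v)\le\varepsilon$ and $\|x-v-z_*\|\le t\varepsilon$.*

**Proof.** By (5), the mapping $Q(z)=z-2(F_0(z)-p)$ is nonexpansive, and $Q(z_*)=z_*$. Therefore all iterates satisfy $\|z-z_*\|\le\|z_*\|\le R$, and they lie in $\Omega_{2R}$.

Lieder's theorem [14] states that, for any nonexpansive $Q$ with a fixed point $z_*$, the point obtained from $\bar z$ after $j$ such Halpern steps satisfies

$$\|z-Q(z)\|\le\frac{2\|\bar z-z_*\|}{j+1}.$$

Together with (19), this gives

$$\|F_0(z)-p\|\le\frac t{j+1}\,\|F_0(\bar z)-p\|.$$

Hence the residual is halved within $2t$ steps. By (5), its initial value is $\|p\|\le\|z_*\|\le R$. This proves the bound on the number of steps, and the distance estimate follows from (19). $\square$
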